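# Competitive Distribution Estimation with Limited Advice: What Is a Bit Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution estimator is competitive if it nearly matches an estimator advised by an oracle. We ask how the oracle's advantage in expected KL loss depends on the number of bits it may send. For $\mathrm{poi}(n)$ samples over $k$ symbols, $n\le k\le 2^n$, the largest advantage one bit can give has order $n^{-1/2}$ among all estimators, $n^{-3/4}$ among natural estimators, and $n^{-5/6}$ among symmetric estimators. The last two rates hold up to powers of $\log n$. To the same accuracy, the advantage grows linearly until the oracle sends $n^{1/2}$, $n^{1/4}$, and $n^{1/6}$ bits, respectively.

The upper bounds hold for every alphabet size. In particular, for any polynomially long list of symmetric estimators, there exists one estimator that uses the same samples and is within $\tilde O(n^{-5/6})$ of the best on the list at every distribution. Earlier results gave $\tilde O(n^{-2/3})$.

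## 1 Introduction

### 1.1 Background

Over a large alphabet, every distribution estimator has high worst-case loss. Orlitsky and Suresh [1] therefore judged estimators, among them that of Good and Turing [2], by their excess loss over two oracle-aided estimators. The first knows the distribution up to a permutation. The second knows it exactly but must be *natural*, treating equally frequent symbols alike.

For large alphabets, the optimal excess loss is $\tilde\Theta(n^{-1/2})$ against the second oracle [1, 3]. Against the first it is $\tilde\Theta(n^{-2/3})$. The lower bound is in [1], and Han, Niles-Weed, Shen, and Wu [4] matched it up to a factor $\log^{14}(nk)$.

### 1.2 Limited advice

More generally, [1] partitions the simplex and lets the oracle name the part containing the distribution. The regret is zero for a single part, grows under refinement, and reaches the min-max loss for the partition into singletons. This leaves open what happens just after the first step. *How large can the regret be with three parts, or with $M$?*

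The same question arises when choosing among $M$ estimators, since an oracle needs only $\log_2 M$ bits to name the best one. Experience with model selection suggests the answer $(\log M)/n$. We show that the true answer is polynomially larger, and we determine it for all three of the oracles above.

## 2 Competing with advice

### 2.1 Preliminaries

Let $\Delta_k$ be the set of distributions on $k$ symbols. As in the proofs of [1] and in [4], we use Poisson sampling throughout. For $p\in\Delta_k$, the multiplicities $N_x\sim\mathrm{poi}(\theta_x)$ are independent, where $\theta_x=np_x$. Let $\Phi_y$ be the number of symbols with $N_x=y$, and let $S_y$ be their total probability.

An estimator $q$ maps $N=(N_x)$ to $\Delta_k$. For $P\subseteq\Delta_k$, let
$$r_n(q,p)=\mathbb E\,D(p\|q(N)),\qquad r_n(q,P)=\sup_{p\in P}r_n(q,p),\qquad r_n(P)=\inf_q r_n(q,P).$$
The competitive regret of a partition $\mathbb P$ of $\Delta_k$ is
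$$r_n^{\mathbb P}(\Delta_k)=\inf_q\sup_{P\in\mathbb P}\big(r_n(q,P)-r_n(P)\big).$$
A partition is *symmetric* if each part is closed under permutations of the symbols. Partitions by support size or by entropy are examples.

### 2.2 The value of advice

We consider three nested classes of estimators.

- The class *all* contains every estimator.
- The class *nat* contains the natural ones: $q_x(N)=q_{x'}(N)$ whenever $N_x=N_{x'}$.
- The class *sym* contains the symmetric ones: permuting $N$ permutes $q(N)$ in the same way.

A natural estimator may use the names of the symbols, while a symmetric one may not. For a class $\mathcal C$, the *value of $M$-valued advice* is
$$v_n^{\mathcal C}(k,M)=\sup_{q^1,\dots,q^M\in\mathcal C}\ \inf_{q\in\mathcal C}\ \sup_{p}\Big(r_n(q,p)-\min_j r_n(q^j,p)\Big),$$
where $p$ ranges over the distributions for which the minimum is finite. Both sides use the same class and the same samples, so they differ only in the advice.

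## 3 Results

Logarithms are natural, $M\ge2$, and $c,C,n_0$ are universal positive constants. We begin with a simple bound.

**Theorem 1.** For each of the three classes and all $k,n,M$,
$$v_n^{\mathcal C}(k,M)\le\frac{\sqrt{\min(2k,n)}}{n}\,(\log M+\sqrt2).$$

Our main results improve it for the two restricted classes.

**Theorem 2.** For $n\ge n_0$ and all $k,M$,
$$v_n^{\rm sym}(k,M)\le(\log n)^C\,n^{-5/6}\log M.$$

**Theorem 3.** For $n\ge n_0$ and all $k,M$,
$$v_n^{\rm nat}(k,M)\le(\log n)^C\,n^{-3/4}\log M.$$

The next theorem shows that all three exponents are optimal.

**Theorem 4.** Let $n\ge n_0$ and $n_0\le k\le2^n$. For the classes all, nat, and sym, let $d$ be $\min(k,n)$, $\min(k,\sqrt n)$, and $\min(k,(n/\log n)^{1/3})$, respectively. Then
$$v_n^{\mathcal C}(k,M)\ge c\,\frac{\min(\sqrt d\,\log M,\ d)}{n}.$$

The question about partitions has the same answer.

**Corollary 5.** Let $M\ge3$. The largest value of $r_n^{\mathbb P}(\Delta_k)$ over partitions with at most $M$ parts obeys the above bounds on $v_n^{\rm all}$, under the same conditions. Over symmetric partitions, it obeys the above bounds on $v_n^{\rm sym}$.

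For $k=n$, and ignoring logarithms, the results are as follows.

| Class | Unlimited advice (known) | One bit | Bits needed to match unlimited advice |
|---|---|---|---|
| all | $1$ | $n^{-1/2}$ | $n^{1/2}$ |
| natural | $n^{-1/2}$ | $n^{-3/4}$ | $n^{1/4}$ |
| symmetric | $n^{-2/3}$ | $n^{-5/6}$ | $n^{1/6}$ |

In each row, one bit is worth the geometric mean of $1/n$ and the value of unlimited advice.

The upper bounds use the minimax theorem and do not give efficient algorithms. The hardest lists and partitions depend on $n$. We make no claim for a fixed, non-Poisson sample size.

**Related work.** To our knowledge, the best previous large-alphabet bounds for symmetric and natural lists, even of two estimators, were those for unlimited advice [1, 3, 4]. Progressive mixtures [5, 6] pay only $(\log M)/n$, but they compete with fixed distributions or with estimators given fewer samples. For Gaussian means, Bellec and Zhang [7] use a second-order Stein formula to select among Lipschitz estimators on the same data. We assume no regularity of the estimators. Particular kinds of side information about a distribution are studied in [8].

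Several of our tools have earlier sources. Lemma 7 is an infinitesimal version of sample amplification, for which the rate over $k$ symbols is $n/\sqrt k$ [9]. Lemma 8 is a mixture version of the Poisson Skorokhod isometry [10] and parallels [7]. Posterior means under randomly permuted and under i.i.d. parameters are compared in [4, 11], and the two marginal laws in [12]. We need to compare the posterior covariance matrices as well, which is done in Lemma 12. Fourier kernels were used for empirical Bayes estimation in [13]. The lower bound uses well-separated probabilities as in [1], with the classical threshold bounds of channel coding (see [14]) in place of Fano's inequality.

## A Proofs for the Bayesian formulation

### A.1 Reduction to posterior means

A *prior* is a finitely supported law of a pair $(p,J)$, where $J\in\{1,\dots,M\}$ and all $p_x>0$. It is *symmetric* if permuting $p$ preserves the law of the pair. Define
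$$\lambda^J_x=\mathbb E[\theta_x|N,J],\quad\bar\lambda_x=\mathbb E[\theta_x|N],\quad\Lambda^J_y=\mathbb E[nS_y|N,J],\quad\bar\Lambda_y=\mathbb E[nS_y|N].$$
Let $\ell(a,b)=a\log(a/b)-a+b$, so that $(\sqrt a-\sqrt b)^2\le\ell(a,b)\le(a-b)^2/b$. Put $\ell_x=\ell(\lambda_x^J,\bar\lambda_x)$ and $\mathcal L_y=\ell(\Lambda_y^J,\bar\Lambda_y)$. By the log-sum inequality,
$$\mathcal L_y\le\sum_{x:N_x=y}\ell_x,\quad\text{with equality for symmetric priors.}\tag{1}$$
The mean of $a$ minimizes $\mathbb E\,\ell(a,\cdot)$, and $\ell$ is convex. Hence for every positive function $\kappa(N)$,
$$\mathbb E[\ell_x|N]\le\mathbb E[\ell(\theta_x,\kappa)|N],\qquad\mathbb E[\mathcal L_y|N]\le\mathbb E[\ell(nS_y,\kappa)|N].\tag{2}$$

**Lemma 6.** With suprema over priors,
$$nv_n^{\rm all}\le\sup\mathbb E\sum_x\ell_x,\qquad nv_n^{\rm nat}\le\sup\mathbb E\sum_y\mathcal L_y,\qquad nv_n^{\rm sym}\le\sup_{\rm symmetric}\mathbb E\sum_x\ell_x.$$

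*Proof.* Fix a list. The estimators in $\mathcal C$ with all values at least $\eta/k$ form a convex set that is compact in the product topology. On it, $r_n(\cdot,p)$ is convex and continuous. Restricting to this set costs at most $-\log(1-\eta)$. Apply the minimax theorem [15] and let $\eta\to0$. It then suffices to bound, for each finitely supported law of $(p,J)$, the Bayes loss in $\mathcal C$ minus $\mathbb E\,r_n(q^J,p)$. The subtracted term is at least the Bayes loss in $\mathcal C$ when $J$ is known.

In the class all, the two Bayes estimators are $\bar\lambda_x/n$ and $\lambda^J_x/n$. In the class nat, they assign $\bar\Lambda_y/(n\Phi_y)$ and $\Lambda^J_y/(n\Phi_y)$ to symbols of multiplicity $y$. Subtracting their losses gives the stated sums. In the class sym, permuting $p$ at random changes no loss, and afterwards both unrestricted Bayes estimators are symmetric.

Finally, the sums equal $nI(J;X|N)$ and $nI(J;N_X|N)$ for a fresh sample $X$. These are continuous in the finitely many $p$'s, so we may assume all $p_x>0$. ∎

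Write $\nabla_xf(N)=f(N+e_x)-f(N)$, and $\partial b(y)=b(y+1)-b(y)$ for a function of one integer.

**Lemma 7.** Let $f(N)=\log\Pr(J|N)$. Then $\|f\|_2\le\log M+\sqrt2$ and $\nabla_xf=\log(\lambda_x^J/\bar\lambda_x)$. For all nonnegative functions $\omega_x(N),\rho_x(N)$ of polynomial growth,
$$\mathbb E\sum_x\omega_x\ell_x\le\mathbb E\sum_x(\omega_x\theta_x-\rho_x)\nabla_xf.$$

*Proof.* The norm bound follows from $f\le0$ and $\Pr(f<-\log M-s)\le e^{-s}$. The formula for $\nabla_xf$ follows from $\Pr(N+e_x,J)=\Pr(N,J)\lambda_x^J/(N_x+1)$ and the same identity without $J$. In particular, $f$ grows at most linearly. Next,
$$\mathbb E[\omega_x\ell_x]\overset{(a)}=\mathbb E[\omega_x\theta_x\nabla_xf]\overset{(b)}\le\mathbb E[(\omega_x\theta_x-\rho_x)\nabla_xf].$$
Here (a) uses $\mathbb E[\lambda^J_x|N]=\bar\lambda_x$. For (b), Jensen's inequality gives $\mathbb E[\nabla_xf|N]\le0$. ∎

One may view $\rho_x$ as a rate at which artificial samples are added. These carry no information about $J$. Our task is to make them imitate real samples.

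### A.2 Integration by parts

**Lemma 8.** Let $\theta$ be a random positive vector taking finitely many values, and let $N_x\sim\mathrm{poi}(\theta_x)$ independently given $\theta$. Put $\lambda_x=\mathbb E[\theta_x|N]$ and $\lambda_{xx'}=\mathbb E[\theta_x\theta_{x'}|N]$. For functions $f,a_x$ of $N$ of polynomial growth,
$$\Big|\mathbb E\sum_x\lambda_xa_x\nabla_xf\Big|\le\|f\|_2\Big(\mathbb E\sum_x\lambda_xa_x^2+\mathbb E\sum_{x,x'}\lambda_{xx'}(\nabla_{x'}a_x)^2\Big)^{1/2}.$$

*Proof.* We use the identities $\mathbb E[N_xH(N-e_x)]=\mathbb E[\lambda_xH(N)]$ and $\lambda_x(N)\lambda_{x'}(N+e_x)=\lambda_{xx'}(N)$. Let
$$\psi=\sum_x\big(N_xa_x(N-e_x)-\lambda_xa_x(N)\big).$$
The first identity gives $\mathbb E[f\psi]=\mathbb E\sum_x\lambda_xa_x\nabla_xf$. Apply this with $f=\psi$, noting that
$$\nabla_x\psi=a_x+\sum_{x'}N_{x'}(\nabla_xa_{x'})(N-e_{x'})-\sum_{x'}\nabla_x(\lambda_{x'}a_{x'}).$$
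Multiply by $\lambda_xa_x$ and take expectations. The terms of the two sums become, respectively,
$$\mathbb E[\lambda_{xx'}(a_x+\nabla_{x'}a_x)\nabla_xa_{x'}]\quad\text{and}\quad\mathbb E[\Gamma_{xx'}a_xa_{x'}+\lambda_{xx'}a_x\nabla_xa_{x'}],$$
where $\Gamma=\mathrm{Cov}(\theta|N)$. Thus
$$\mathbb E\psi^2=\mathbb E\Big[\sum_x\lambda_xa_x^2+\sum_{x,x'}\lambda_{xx'}\nabla_{x'}a_x\,\nabla_xa_{x'}-a^\top\Gamma a\Big].$$
Drop the last term and apply the Cauchy–Schwarz inequality. ∎

When $\theta$ is fixed and $b_x$ depends only on $N_x$, the lemma gives
$$\Big|\mathbb E\sum_xb_x(N_x)\nabla_xf\Big|\le\|f\|_2\Big(\sum_x\mathbb E\Big[\frac{b_x(N_x)^2}{\theta_x}+(\partial b_x(N_x))^2\Big]\Big)^{1/2}.\tag{3}$$
For rare events we use a cruder bound. For fixed $\theta$, we have $\mathbb E[f(N+e_x)^2\theta_x/(N_x+1)]\le\|f\|_2^2$, so every function $b(N)$ satisfies
$$|\mathbb E[b\,\nabla_xf]|\le\|f\|_2\Big(\|b\|_2+\big\|b\sqrt{(N_x+1)/\theta_x}\big\|_2\Big).\tag{4}$$
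We apply these bounds conditionally on $(p,J)$ and then average.

*Proof of Theorem 1.* Use Lemma 7 with $\omega_x=1$, followed by (3). If $\rho_x=N_x$, the sum on the right of (3) is $2k$. If $\rho_x=0$, it is $n$. Lemma 6 and (1) finish the proof. ∎

The next lemma handles very large and very small multiplicities.

**Lemma 9.** For every prior, $n\ge2$, and $t_0\ge1$,
$$\mathbb E\sum_x\sqrt{(N_x-1)_+}\;\ell_x=O(\sqrt n\log M),\qquad\mathbb E\sum_{y<t_0}\mathcal L_y=O(t_0^2+t_0\log n).$$

*Proof.* For the first bound, let $\omega(y)=\sqrt{(y-1)_+}$ and $\rho_x=N_x\omega(N_x)$, so that $b_x(y)=\omega(y)(\theta_x-y)$. It suffices to show that each term on the right of (3) is $O(\theta_x)$. For $\theta_x\ge1$, use $\mathbb E[N_x(N_x-\theta_x)^2]=\theta_x^2+\theta_x$ and $(\partial b_x(y))^2=O(y+(y-\theta_x)^2)$. For $\theta_x<1$, use $b_x(0)=b_x(1)=0$.

For the second bound, apply (2) with the Good–Turing values $\kappa_y=(y+1)(\Phi_{y+1}+1)$. Lemma 19 of [1] shows that, for every $p$ under Poisson sampling,
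$$\sum_{y<t_0}\mathbb E\big[(nS_y-\kappa_y)^2/\kappa_y\big]=O(t_0^2+t_0\log n).\qquad∎$$

## B Symbols with similar probabilities

### B.1 Preliminaries

Let $n$ be large and $L=\log n$. We write $a\lesssim b$ for $a\le L^Cb$. A quantity is *negligible* if its size is at most $e^{-cL^2}$. A statement holds *typically* if it fails with negligible probability. Apart from terms containing $\nabla_xf$, which we treat by (4), our integrands are bounded by a polynomial in $n+\sum_xN_x$. Atypical events therefore contribute negligibly.

A *window* is an integer $g$ for which $\sigma=gL$ lies in $[n^{1/24},3\sqrt n]$. Suppressing the dependence on $g$, let $t=\sigma^2$, $h=\lfloor\sigma/L\rfloor$, and
$$\chi(y)=\Big(1-\frac{|\sqrt y-\sigma|}{L}\Big)_+,\quad B=\{x:|\sqrt{\theta_x}-\sigma|<2L\},\quad R=\{y\in\mathbb Z:|y-t|\le7L\sigma\}.$$
The functions $\chi_g$ sum to at most $1$ everywhere, and to exactly $1$ on $[2n^{1/12},4n]$. Also $|\partial\chi|\le1/\sigma$ and $|B|\le n$. The means in $B$ are within $5L\sigma$ of $t$, and their multiplicities are typically within $6L\sigma$ of $t$.

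Call $x$ *near* if $|\sqrt{N_x}-\sigma|\le3L/2$. The Chernoff bound gives $\Pr(|\sqrt{N_x}-\sqrt{\theta_x}|\ge u)\le2e^{-u^2}$. We use it for the at most $n$ symbols with $\theta_x\ge1$, and we use $\Pr(N_x\ge r)\le\theta_x^r/r!$ for the rest. It follows that
$$\sum_{x\notin B}\Pr(x\text{ is near})\quad\text{and}\quad\max_{x:\theta_x<1}\frac{\Pr(x\text{ is near})}{\theta_x^3}\quad\text{are negligible.}\tag{5}$$

Suppose $B\ne\emptyset$. Let $\varphi_x$ be the $\mathrm{poi}(\theta_x)$ mass function, and let
$$F(y)=\sum_{x\in B}\varphi_x(y),\qquad\lambda^*(y)=\frac{\sum_{x\in B}\theta_x\varphi_x(y)}{F(y)}=(y+1)\Big(1+\frac{\partial F(y)}{F(y)}\Big).$$
Thus $\lambda^*$ is the posterior mean for a uniformly chosen symbol of $B$. Its difference $\partial\lambda^*$ is the posterior variance divided by $\lambda^*$, so $|\partial\lambda^*|\lesssim1$.

Within $2h$ of $R$ we have $\varphi_x(y+1)/\varphi_x(y)=\theta_x/(y+1)=1+O(L/\sigma)$. Hence for $x\in B$, $y\in R$, $|z-y|\le2h$, and $r=1,2$,
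$$\varphi_x(z)=\Theta(\varphi_x(y)),\qquad|\partial^r\varphi_x(y)|\lesssim\sigma^{-r}\varphi_x(y).\tag{6}$$
The same bounds hold for $F$.

### B.2 A smoothed Good–Turing estimator

Let $\Omega=L^3/\sigma$ and $\beta=\sigma/L^2$. On the integers, define
$$K(u)=\frac{\sin\Omega u}{\pi u}\,e^{-u^2/(2\beta^2)}\,1_{|u|\le h}.$$

**Lemma 10.** For $r=0,1,2$, $|\partial^rK|\lesssim\sigma^{-r-1}$. If $H$ is analytic and bounded by $n^2$ on the strip $|\mathrm{Im}\,z|\le\sigma/(6L)$, then $K*H-H$ is negligible on the integers. In particular, so is $K*\varphi_x-\varphi_x$ for $x\in B$.

*Proof.* The cutoff at $h$ has negligible effect, so we ignore it. Then $K(u)=\frac\Omega\pi\mathbb Ee^{iu(\xi+\xi')}$, where $\xi$ is uniform on $[-\Omega,\Omega]$ and $\xi'$ is an independent centered normal with variance $\beta^{-2}$. Hence $|\partial^rK|=O(\Omega^{r+1})$.

Fix $y$ and let $G(z)=H(y-z)e^{-z^2/(2\beta^2)}$. Shifting the contour by $\tau=\sigma/(6L)$ bounds the Fourier transform of $G$ by $n^3e^{\tau^2/(2\beta^2)-\tau|\xi|}$. The sum $\sum_u\frac{\sin\Omega u}{\pi u}G(u)$ is the inversion integral for $G(0)=H(y)$, restricted to $[-\Omega,\Omega]+2\pi\mathbb Z$. The omitted part is at most $n^3e^{L^2/72-L^2/6}$.

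Finally, $\frac1{2\pi}\int_{-\pi}^\pi e^{\theta_x(e^{i\xi}-1)-iz\xi}\,d\xi$ extends $\varphi_x$ analytically and is $O(1)$ on the strip. ∎

Let $\hat F=K*\Phi$, and let
$$\hat\lambda(y)=(y+1)\Big(1+\frac{\partial\hat F(y)}{|\hat F(y)|+1/\sigma}\Big),\quad\text{clipped to }[t/2,2t].$$
Where $\chi(y)>0$, these values depend only on near symbols. We need $\hat\lambda$ to approximate $\lambda^*$ both in value and in its response to one more sample.

**Lemma 11.** Compute $\hat F$ and $\hat\lambda$ from the symbols in $B$ alone, and let $\epsilon_x=\hat\lambda(N_x)-\lambda^*(N_x)$. Typically $|\hat F-F|\lesssim\sqrt{1+\sigma F}/\sigma$ on $R$, and
$$\sum_{x\in B}\epsilon_x^2\lesssim t,\qquad\sum_{x,x'\in B}(\nabla_{x'}\epsilon_x)^2\lesssim1.$$

*Proof.* Let $s(y)=1+\sigma F(y)$, and let $\nu(y)$ count the $x\in B$ with $|N_x-y|\le2h$. Both $\nu(y)$ and $\partial^r\hat F(y)=\sum_{x\in B}\partial^rK(y-N_x)$ are sums of independent terms. By (6), Lemma 10, and Bernstein's inequality, typically on $R$
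$$\nu\lesssim s,\qquad|\partial^r(\hat F-F)|\lesssim\sigma^{-r-1}\sqrt s\quad(r=0,1,2).$$
Assume this, and that all multiplicities in $B$ are within $6L\sigma$ of $t$.

Put $U=|\hat F|+1/\sigma$. Where $s$ exceeds a large power of $L$, we have $\hat F\ge F/2$. Elsewhere we use $U\ge1/\sigma$ and $|\partial U|\le|\partial\hat F|$. In both cases,
$$1/U\lesssim\sigma/s,\qquad|\partial U|\lesssim s/\sigma^2,\qquad|\partial^r(U-F)|\lesssim\sigma^{-r-1}\sqrt s\quad(r=0,1).$$
Let $\eta=\partial F/F$. By (6), $|\eta|\lesssim1/\sigma$ and $|\partial\eta|\lesssim1/\sigma^2$. Before clipping,
$$\hat\lambda-\lambda^*=(y+1)\,\frac{\partial(\hat F-F)-\eta\,(U-F)}{U}.$$
Therefore $|\hat\lambda-\lambda^*|\lesssim\sigma/\sqrt s$ and $|\partial(\hat\lambda-\lambda^*)|\lesssim1/\sqrt s$.

Raising $N_{x'}$ by one changes $\hat F(y)$ by $\lesssim\sigma^{-2}$ and $\partial\hat F(y)$ by $\lesssim\sigma^{-3}$. It therefore changes $\hat\lambda(y)$ by $\lesssim1/s(y)$, and not at all unless $|N_{x'}-y|\le h+2$. The clipping is inactive both before and after this change. Consequently,
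$$\frac{\epsilon_x^2}{t}+\sum_{x'}(\nabla_{x'}\epsilon_x)^2\lesssim\frac1{s(N_x)}+\frac{\nu(N_x)}{s(N_x)^2}\lesssim\frac1{\nu(N_x)}.$$
Cover $R$ by $O(L^2)$ intervals of length $h$. Each contributes at most $1$ to $\sum_x1/\nu(N_x)$. ∎

### B.3 Randomly permuted means

**Lemma 12.** Permute the means within $B$ uniformly at random, and let $\lambda_x$ be the posterior mean of $\theta_x$ given the multiplicities in $B$. Let $\epsilon'_x=\lambda_x-\lambda^*(N_x)$. Typically
$$\sum_{x\in B}(\epsilon'_x)^2\lesssim t,\qquad\sum_{x,x'\in B}(\nabla_{x'}\epsilon'_x)^2\lesssim1.$$

*Proof.* Let $m=|B|$. Write $\mathsf P$ for this model, and $\mathsf Q$ for the model in which the means are drawn independently and uniformly from the same multiset. We compare their predictions of an auxiliary second sample.

Let $\mathcal W$ consist of the multiples of $h$ within $14L\sigma$ of $2t$, so $|\mathcal W|=O(L^2)$. By Fourier inversion modulo $h$, each residue class has $\mathrm{poi}(\theta)$ probability $h^{-1}(1\pm he^{-8\theta/h^2})$. Hence for any mean $\theta$ in $B$ and any $y$ within $2$ of $R$,
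$$h\Pr(y+\mathrm{poi}(\theta)\in\mathcal W)\ \text{ and }\ h\Pr(\mathrm{poi}(2\theta)\in\mathcal W)\ \text{ differ negligibly from }1.\tag{7}$$

Given the means and $N\in R^B$, draw independent $Z_x\sim\mathrm{poi}(\theta_x)$, each conditioned on $W_x=N_x+Z_x\in\mathcal W$. By (7), the first two factorial moments of $Z_x$ are $\theta_x$ and $\theta_x^2$, up to negligible errors. Let $c_\theta$ be the law of $\mathrm{poi}(2\theta)$ conditioned on $\mathcal W$. Again by (7), up to a factor negligibly different from $1$,
$$\Pr(N_x=y,W_x=w\mid\theta_x)=c_{\theta_x}(w)\binom wy2^{-w}.$$
The binomial factor is common to both models. Thus $\mathsf P(N,W)/\mathsf Q(N,W)\le2\mathsf P_0(W)/\mathsf Q_0(W)$. Here $\mathsf P_0$ is the randomly permuted product of the laws $c_{\theta_x}$, and $\mathsf Q_0$ is the $m$-fold product of their average $\bar c$.

Suppose $W$ contains each $w$ exactly $m_w$ times, and put $z_w=m_w/(m\bar c(w))$. The $\mathsf P_0$-probability of this type is at most
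$$\prod_wz_w^{-m_w}\prod_{x\in B}\sum_wc_{\theta_x}(w)z_w\overset{(a)}\le\prod_wz_w^{-m_w}=\mathsf Q_0(W)\prod_w(m/m_w)^{m_w},$$
where (a) is the AM–GM inequality. The type contains at least $(m+1)^{-|\mathcal W|}\prod_w(m/m_w)^{m_w}$ sequences, all equally likely. Hence $\mathsf P_0\le(m+1)^{|\mathcal W|}\mathsf Q_0$.

Under $\mathsf P$, typically $N\in R^B$ and, by Markov's inequality, $\mathsf Q(N)/\mathsf P(N)\le e^{L^2}$. For such $N$,
$$\mathsf P(Z|N)\le e^{O(L^3)}\,\mathsf Q(Z|N).\tag{8}$$

Fix such an $N$ and let $\xi=(Z-\mathbb E_{\mathsf Q}[Z|N])/\sigma$. Under $\mathsf Q$, its coordinates are independent, centered, and $O(L)$. Let $a$ be a unit vector and $A$ a matrix of Frobenius norm $1$. For $u\ge1$, the Hoeffding and Hanson–Wright inequalities [16] give
$$\mathsf Q(|a^\top\xi|>uL)\le2e^{-cu^2},\qquad\mathsf Q\big(|\xi^\top A\xi-\mathbb E_{\mathsf Q}\xi^\top A\xi|>uL^2\big)\le2e^{-cu}.$$
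Transfer these tails to $\mathsf P$ using (8), integrate, and maximize over $a$ and $A$. This yields
$$\|\mathbb E_{\mathsf P}\xi\|\lesssim1,\qquad\|\mathbb E_{\mathsf P}\xi\xi^\top-\mathbb E_{\mathsf Q}\xi\xi^\top\|_F\lesssim1.$$

Let $\Gamma,\Gamma^*$ be the posterior covariance matrices of $\theta$ under $\mathsf P,\mathsf Q$, and write $\lambda^*_x=\lambda^*(N_x)$. Up to negligible errors, $Z$ has mean $\lambda$ and covariance $\Gamma+\mathrm{diag}\,\lambda$ under $\mathsf P$. The same holds with stars under $\mathsf Q$. Therefore $\|\lambda-\lambda^*\|\lesssim\sigma$ and $\|\Gamma-\Gamma^*\|_F\lesssim t$. Finally,
$$\nabla_{x'}\epsilon'_x=\Gamma_{xx'}/\lambda_{x'}-\Gamma^*_{xx'}/\lambda^*_{x'},$$
and $\Gamma^*$ is diagonal with entries $\lesssim t$. Both claims follow. ∎

## C Proof of Theorem 2

Fix a symmetric prior. By Lemma 6, it suffices to show $\mathbb E\sum_x\ell_x\lesssim n^{1/6}\log M$.

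Symbols with $N_x<2n^{1/12}$ contribute $O(n^{1/6})$, by (1) and Lemma 9. Those with $N_x>4n$ contribute negligibly, by (2) with $\kappa=1$. For the rest, apply Lemma 7 with
$$\omega_x=\sum_g\chi_g(N_x),\qquad\rho_x=\sum_g\chi_g(N_x)\hat\lambda_g(N_x).$$
Given $(p,J)$, the function $f$ is symmetric in $N$. It remains to prove, for fixed $p$ and symmetric $f$, that
$$\sum_g\mathbb E\sum_x\chi_g(N_x)\big(\theta_x-\hat\lambda_g(N_x)\big)\nabla_xf\lesssim n^{1/6}\|f\|_2.\tag{9}$$

We first localize. In the $g$th term, keep only $x\in B_g$ and compute $\hat\lambda_g$ from $B_g$ alone. The coefficient of $\nabla_xf$ changes by $O(n)$, and only if $x$ is near and some symbol outside $B_g$ is near. By (4) and (5), the error for $x$ is at most $\min(1,\theta_x)\|f\|_2$ times a negligible factor. Since $\sum_x\theta_x=n$, the total error is a negligible multiple of $\|f\|_2$.

Next, split the windows by their residue modulo $4$, and fix one residue. The sets $B_g$ are now disjoint. Permute the means within each of them, independently and uniformly. Because $f$ is symmetric, neither the localized terms nor $\|f\|_2$ change. We may then replace $\theta_x$ by the posterior mean $\lambda_x$ of Lemma 12. The sum becomes $\mathbb E\sum_x\lambda_xa_x\nabla_xf$, where
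$$a_x=\chi_g(N_x)\gamma_x/\lambda_x,\qquad\gamma_x=\lambda_x-\hat\lambda_g(N_x)=\epsilon'_x-\epsilon_x\qquad(x\in B_g),$$
and $a_x=0$ for all other symbols.

Each $a_x$ depends only on the multiplicities in its own set $B_g$. Within that set $\lambda_x=\Theta(t)$ and $\lambda_{xx'}=\Theta(t^2)$, and the product rule gives
$$t|\nabla_{x'}a_x|=O\Big(|\nabla_{x'}\gamma_x|+1_{x=x'}\frac{|\gamma_x|}{\sigma}+\frac{|\gamma_x|\,|\nabla_{x'}\lambda_x|}{t}\Big).$$
The conclusions of Lemma 11 do not depend on the order of the symbols. Together with Lemma 12 and $|\partial\lambda^*|\lesssim1$, they show that typically
$$\sum_x\gamma_x^2\lesssim t,\qquad\sum_{x,x'}(\nabla_{x'}\gamma_x)^2\lesssim1,\qquad\max_x\sum_{x'}(\nabla_{x'}\lambda_x)^2\lesssim1.$$
Thus each nonempty $B_g$ contributes $\lesssim1$ to the expression under the square root in Lemma 8, however many symbols it contains.

The means in a nonempty $B_g$ sum to at least $g^2$, and all means sum to $n$. Hence only $O(n^{1/3})$ of the sets are nonempty. Lemma 8 now gives (9). ∎

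## D Proof of Theorem 3

Fix any prior. By Lemma 6, it suffices to show $\mathbb E\sum_y\mathcal L_y\lesssim n^{1/4}\log M$. Lemma 9 and (1) cover $y<2n^{1/12}$ and $y>\sqrt n$. It remains to bound $\sum_g\mathbb E\sum_y\chi_g(y)\mathcal L_y$ over the windows with $\sigma\le2n^{1/4}$. We isolate each symbol's own contribution to $S_y$ and show that the contribution of the other symbols averages out.

### D.1 Small terms

Fix a window. The set $B$ and the functions $F,\lambda^*$ now depend on the random $p$. By (5), the event $B=\emptyset$ contributes negligibly.

Let $u_x=\lambda_x^J-\bar\lambda_x$. Let $\tilde u_x$ be the same difference with both posterior means further conditioned on $x\in B$. If that condition is impossible, use the value $t$ for the mean. This conditioning moves a mean by $O(n)$ times the posterior probability that $x\notin B$. By (5), it follows that $\mathbb E\sum_{x\text{ near}}|u_x-\tilde u_x|$ is negligible. It also follows that typically $\lambda^J_x$ and $\bar\lambda_x$ are within $6L\sigma$ of $t$ for every near $x$.

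Let $\mathcal E_g=\mathbb E\sum_{x\text{ near}}u_x^2/t$. Typically $u_x^2/t\le8\ell_x$ for near $x$, and a symbol is near for at most four windows. The first bound of Lemma 9 therefore gives
$$\sum_g\sqrt{\mathcal E_g}\le\Big(\sum_g\frac1{\sigma_g}\Big)^{1/2}\Big(\sum_g\sigma_g\mathcal E_g\Big)^{1/2}=O\big(n^{1/4}\sqrt{\log M}\big).\tag{10}$$
Call random coefficients $(c_x)$ *small* if they vanish unless $x$ is near and $\mathbb E\sum_xc_x^2\lesssim t$. For such coefficients, $|\mathbb E\sum_xc_xu_x|/t\lesssim\sqrt{\mathcal E_g}$. By (10), we may discard them.

### D.2 Separating the symbols

Let
$$\alpha=\frac1{1+|\hat F|},\qquad\alpha^*=\frac1{1+F},\qquad\Xi(y)=\sum_{x\in B:N_x=y}(\theta_x-\lambda^*(y)).$$
Given $p$, $\Xi(y)$ has mean zero. By (5), Lemma 11, and Bernstein's inequality, typically on the support of $\chi$
$$|\alpha-\alpha^*|\lesssim\alpha^*/\sqrt\sigma,\qquad|\Phi_y-F(y)|\lesssim\sqrt{1+F(y)},\qquad|\Xi(y)|\lesssim\sigma\sqrt{1+F(y)}.\tag{11}$$
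In particular $\alpha(y)\Phi_y\lesssim1$, and $1/\Phi_y\lesssim\alpha(y)$ whenever $\Phi_y\ge1$. Up to negligible terms,
$$\mathbb E\sum_y\chi(y)\mathcal L_y\overset{(a)}\lesssim\frac1t\,\mathbb E\sum_y\chi(y)\alpha(y)(\Lambda_y^J-\bar\Lambda_y)^2\overset{(b)}=\frac1t\,\mathbb E\sum_y\chi(y)\alpha(y)\big(nS_y-\Phi_y\hat\lambda(y)\big)\sum_{x:N_x=y}u_x.$$
Step (a) uses $\ell(a,b)\le(a-b)^2/b$. Step (b) holds because $\alpha$ and $\hat\lambda$ are functions of $N$, while $\Lambda^J_y-\bar\Lambda_y=\sum_{x:N_x=y}u_x$ has mean zero given $N$.

Typically,
$$\alpha\,(nS_y-\Phi_y\hat\lambda)=\alpha^*\Xi+(\alpha-\alpha^*)\Xi+\alpha\Phi_y(\lambda^*-\hat\lambda).$$
On this event the last two terms give small coefficients. For the third, this is Lemma 11. For the second, (11) shows that each of the $O(L\sigma)$ values of $y$ contributes $\Phi_y(\alpha-\alpha^*)^2\Xi^2\lesssim\sigma$.

For $x\in B$, define
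$$b_x(y)=\chi(y)\alpha^*(y)(\theta_x-\lambda^*(y)),\qquad\zeta_x(y)=\sum_{x'\in B\setminus\{x\}}1_{N_{x'}=y}\,b_{x'}(y).$$
The remaining term is $t^{-1}\mathbb E\sum_{x\in B}(b_x(N_x)+\zeta_x(N_x))u_x$. From (6) and the properties of $\lambda^*$,
$$|b_x|\lesssim\sigma\alpha^*,\qquad|\partial b_x|\lesssim\alpha^*,\qquad\sum_{x\in B}\varphi_x(y)b_x(y)=0.\tag{12}$$

### D.3 The other symbols

Fix $J$ and all multiplicities except $N_x$. As a function of $z=N_x$, each of the two means defining $\tilde u_x$ has the form
$$t\int(\theta/t)^{z+1}\,d\mu(\theta)\Big/\int(\theta/t)^z\,d\mu(\theta),$$
where $\mu$ is a positive measure on $|\log(\theta/t)|\le6L/\sigma$. On the strip of Lemma 10, the integrand in the denominator has argument in $[-1,1]$. The ratio is therefore analytic and bounded by $4t$ there, and Lemma 10 applies to $\tilde u_x$.

Given $p$, the function $\zeta_x$ is independent of $N_x$. Replace $u_x$ by $\tilde u_x$, then by $K*\tilde u_x$, exchange the two sums over multiplicities, and return to $u_x$. Up to a negligible total error, this replaces the coefficient $\zeta_x(N_x)$ by $\tilde\zeta_x(N_x)$, where
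$$\tilde\zeta_x(z)=\sum_{x'\in B\setminus\{x\}}K(N_{x'}-z)\frac{\varphi_x(N_{x'})}{\varphi_x(z)}\,b_{x'}(N_{x'}).$$
Given $p$, the summands are independent, are $\lesssim\alpha^*(z)$ in size, and vanish unless $|N_{x'}-z|\le h$. By (12), their means would sum to zero if $x'=x$ were included. Hence $\mathbb E[\tilde\zeta_x(z)^2|p]\lesssim\alpha^*(z)^2(1+\sigma F(z))$, and
$$\mathbb E\Big[\sum_{x\in B}\tilde\zeta_x(N_x)^2\,\Big|\,p\Big]\lesssim\sum_{z\in R}\frac{F(z)(1+\sigma F(z))}{(1+F(z))^2}\le\sigma|R|\lesssim t.$$
These coefficients vanish unless $x$ is near, so they are small.

### D.4 The symbol's own contribution

For near $x$, typically $|u_x/t-\nabla_xf|\lesssim|u_x|/(t\sigma)$, by Lemma 7 and the mean value theorem. Replacing $u_x/t$ by $\nabla_xf$ thus introduces coefficients of size $\lesssim\alpha^*(N_x)$. They are small, since $\sum_{y\in R}F\alpha^{*2}\le|R|$. By (4), the atypical event adds only a negligible multiple of $\log M$.

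We are left with $\sum_g\mathbb E\sum_{x\in B_g}b_{x}^{g}(N_x)\nabla_xf$. Apply (3) to all windows at once. Each symbol belongs to at most four sets $B_g$. By (12), the sum on the right of (3) is
$$\lesssim\sum_g\sum_{y\in R_g}\frac{F_g(y)}{(1+F_g(y))^2}\le\sum_g|R_g|\lesssim\sqrt n.$$
This term is therefore $\lesssim n^{1/4}\log M$. Together with (10), this proves the theorem. ∎

## E Proof of Theorem 4

We construct a set of distributions that is hard to learn, yet is a union of only $e^{O(\sqrt d)}$ easy sets. If the oracle identifies the easy set a few bits at a time, some of those bits must be valuable. Write $r_n^{\mathcal C}(A)=\inf_{q\in\mathcal C}r_n(q,A)$.

Let $m=\lfloor c_0d\rfloor$ for a sufficiently small constant $c_0$. Put $\mu=n/(2m)\ge1$ and $\delta=1/20$. For $x\le2m$, let $\mu_x=\mu\big(1+\frac{x-m-1/2}{2m}\big)$. For $v\in\{-1,1\}^m$, define $p^v=\theta^v/n$ by
$$\theta^v_{2i-1}=\mu_{2i-1}+v_i\delta\sqrt\mu,\qquad\theta^v_{2i}=\mu_{2i}-v_i\delta\sqrt\mu.$$
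The other symbols have probability zero. All nonzero means lie in $[\mu/3,2\mu]$. Hence, with $\mathrm{ham}$ denoting Hamming distance,
$$nD(p^v\|p^{v'})\le24\delta^2m,\qquad n\big\|\sqrt{p^v}-\sqrt{p^{v'}}\big\|^2\ge\delta^2\,\mathrm{ham}(v,v').\tag{13}$$
We identify $v$ with $p^v$ and set $\varepsilon=10^{-4}$.

**Lemma 13.** There are disjoint sets $A_1,\dots,A_T\subseteq\{-1,1\}^m$, with $\log T=O(\sqrt m)$, whose union $A$ satisfies $r_n(A)\ge\delta^2m/(32n)$. Each nonempty $A_i$ has a decoder $\hat v(N)$ that errs with probability at most $2\varepsilon$ for every $v\in A_i$.

*Proof.* Let $P_v$ be the law of $N$ under $p^v$, and let $\bar P$ be the average of these laws over the cube. Put $\imath(v,N)=\log(P_v(N)/\bar P(N))$. For uniform $v$, this is a sum of $m$ independent terms, each of variance at most $2\max_{0<u\le1}u\log^2u<2$. By (13), its mean $I$ is at most $0.06m$.

Let $s=\sqrt{20m/\varepsilon}$. Draw $T=\lceil e^{4s}\rceil$ blocks, each consisting of $\lceil e^{I-2s}\rceil$ independent uniform words. Keep a word $v$ if:

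1. $P_v(|\imath(v,N)-I|>s)\le\varepsilon$;
2. $P_v\big(\imath(v',N)\ge I-s\text{ for another word }v'\text{ in its block}\big)\le\varepsilon$;
3. it is at distance at least $m/4$ from every other word drawn.

By the Chebyshev and Markov inequalities, the first condition fails with probability at most $1/10$. An independent uniform word satisfies $\mathbb Ee^{\imath(v',N)}=1$, so the second fails with probability at most $e^{-s}/\varepsilon$. By Hoeffding's inequality, the third fails with probability at most $4e^{I+4s-m/8}$. For large $m$, some draw therefore keeps at least half the words. Let $A_i$ be the words kept in block $i$, so that $|A|\ge e^{I+2s}/2$.

Within $A_i$, decode to a word with $\imath\ge I-s$, or to any word if none qualifies. The error probability is at most $2\varepsilon$.

On $A$, any decoder with decision regions $\mathcal D_v$ has average success probability at most
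$$\varepsilon+\frac{e^{I+s}}{|A|}\sum_{v\in A}\bar P(\mathcal D_v)\le\varepsilon+2e^{-s}\le\frac12.$$
Given an estimator $q$, decode to the $v\in A$ for which $\sqrt{p^v}$ is closest to $\sqrt q$. On an error, (13) gives $D(p^v\|q)\ge\|\sqrt{p^v}-\sqrt q\|^2\ge\delta^2m/(16n)$. This proves the bound on $r_n(A)$. ∎

**Lemma 14.** For each class $\mathcal C$, with $d$ as in Theorem 4, every nonempty $A_i$ satisfies $r_n^{\mathcal C}(A_i)\le\delta^2m/(64n)$.

*Proof.* For the class all, output $p^{\hat v}$. By (13), the loss is at most $48\varepsilon\delta^2m/n$.

For the class sym, $m\le c_0(n/\log n)^{1/3}$. For small $c_0$, consecutive values of $\sqrt{\theta^v_x}$ then differ by at least $6\sqrt{\log n}$. Sorting the multiplicities recovers the labels except with probability $O(n^{-8})$. If exactly $2m$ symbols appear, all with distinct multiplicities, label them by rank and output $p^{\hat v}$. Otherwise output the uniform distribution. Finally, mix in the uniform distribution with weight $n^{-2}$. This estimator is symmetric, and its loss never exceeds $\log(n^2k)=O(n)$. Its expected loss is at most $48\varepsilon\delta^2m/n+O(n^{-2})$.

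For the class nat, $m\le c_0\sqrt n$. Output $\Pi p^{\hat v}$, where the orthogonal projection $\Pi$ averages over symbols of equal multiplicity. Some symbol of the support is unseen with probability at most $2me^{-\mu/3}$, and the loss is then $O(n)$. Otherwise,
$$nD(p^v\|\Pi p^{\hat v})\le\frac6\mu\|\theta^v-\theta^{\hat v}\|^2+\frac6\mu\sum_{x<x'\le2m}1_{N_x=N_{x'}}(\theta_x^v-\theta^v_{x'})^2.$$
The first term has expectation at most $96\varepsilon\delta^2m$. For the second,
$$\Pr(N_x=N_{x'})\le O(\mu^{-1/2})\sum_y\sqrt{\varphi_x(y)\varphi_{x'}(y)}=O(\mu^{-1/2})\,e^{-(\sqrt{\theta_x}-\sqrt{\theta_{x'}})^2/2}.$$
Any interval of length $\sqrt\mu$ contains $O(1+m/\sqrt\mu)$ of the means. The second term therefore has expectation $O(m(\mu^{-1/2}+m/\mu))$. Since $\mu\ge\sqrt n$ and $m/\mu\le2c_0^2$, the claim follows for small $c_0$ and large $n$. ∎

*Proof of Theorem 4.* Place the sets $A_i$ at the leaves of an $M$-ary tree of depth $H=\lceil\log T/\log M\rceil$. Label each node by the union of the leaves below it, and remove empty nodes. Descend from the root, always choosing a child with the largest $r_n^{\mathcal C}$. By Lemmas 13 and 14, this quantity drops by at least $\delta^2m/(64n)$ in total. Some node $P$, with children $P_1,P_2,\dots$, therefore satisfies
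$$r_n^{\mathcal C}(P)-\max_jr_n^{\mathcal C}(P_j)\ge\frac{\delta^2m}{64nH}\ge c\,\frac{\min(\sqrt d\log M,\ d)}{n}.\tag{14}$$
Choose $q^j\in\mathcal C$ arbitrarily close to optimal for $P_j$. Every $q\in\mathcal C$ has loss at least $r_n^{\mathcal C}(P)$ at some $p\in P$, and this $p$ lies in some $P_j$. Hence $v_n^{\mathcal C}(k,M)$ is at least the left side of (14). ∎

*Proof of Corollary 5.* For the upper bounds, list a nearly min-max estimator for each part. If the part is closed under permutations, averaging this estimator over permutations makes it symmetric. By convexity, its worst loss on the part does not increase.

For the lower bounds, use (14) for a tree of arity $M-1$. In the class all, take the parts $P_j$ and $\Delta_k\setminus P$. For every $q$,
$$\max_j\big(r_n(q,P_j)-r_n(P_j)\big)\ge r_n(P)-\max_jr_n(P_j).$$
In the class sym, first replace each set by its closure under permutations. The closures of the children are disjoint, because the nonzero means of every $p^v$ are in increasing order. By the same averaging, the min-max loss of a closure equals $r_n^{\rm sym}$ of the original set. The same inequality then applies. ∎
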